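# Limits of Single Parameter Inference in Non-sparse Logistic Regression Models with Sub-Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one coefficient of a non-sparse logistic model can be inferred when the other covariates have an unknown sub-Gaussian law. We assume that the tested covariate is a sparse linear function of the others plus independent standard Gaussian noise, that its coefficient is bounded, and that the nuisance index has variance proxy $K^2$. For $n^2\le p\le e^{\sqrt n}$, the minimax length of a confidence interval is
$$\exp\{-(2+o(1))(\log\log n)^2/K^2\},$$
so no polynomial rate is attainable. The lower bound needs only isotropic designs whose density is within a factor $1+o(1)$ of the Gaussian density. In the same range of $p$, we find the minimax testing rate, on the logarithmic scale, at every fixed or vanishing null value. At a fixed nonzero null value, root-$n$ testing already fails when $p/n\to\infty$.

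## 1 Introduction

Logistic regression is often used to measure the effect of one exposure while controlling for many other variables. When the dimension $p$ far exceeds the sample size $n$ and the nuisance coefficients are not sparse, these coefficients cannot be estimated consistently. It is then important to know what can still be learned about the coefficient of interest.

Under sparsity, the problem is well understood. Van de Geer et al. (2014) debiased the Lasso in generalized linear models. Ma et al. (2021) developed global and simultaneous tests for logistic regression. Cai et al. (2023) studied the optimal length of confidence intervals for sparse models with binary outcomes.

Several papers remove the sparsity of the nuisance coefficients. For linear models, Zhu and Bradic (2018) tested one coefficient through a moment condition. Bradic et al. (2022) showed that the optimal rate is $n^{-1/2}+s\log p/n$, where $s$ is the sparsity of one row of the precision matrix. For generalized linear models with bounded $p/n$ and known covariance, Chen et al. (2024) obtained root-$n$ estimators under Gaussian and certain sub-Gaussian designs. Shi and Zhang (2022) considered logistic models with Gaussian design and $p/n\to\infty$. They stated size and coverage guarantees for dense models, and power at distance of order $\sqrt{\log p/n}$ for sparse ones. They also remarked that the method extends to sub-Gaussian designs. The length of the intervals and the power against dense alternatives were left open.

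A nuisance index that cannot be estimated acts like an omitted covariate. Gail et al. (1984) showed that omitting a covariate changes a logistic coefficient even under randomization. Wang and Louis (2003) found an omitted covariate with exponential tails that rescales the coefficient and preserves the logistic form exactly. The work closest to ours is Ishwaran (1996a, b), who identified the scale of a directly observed location mixture through tail constraints and obtained rates slower than root-$n$. We borrow this principle of identification. Khan and Tamer (2010) related rates in binary choice models to relative tail thickness. Yang and Wu (2026) found the squared risk rate $n^{-1/5}$ in a logistic measurement error model whose latent variables are Gaussian.

Here we determine how far the guarantees of Shi and Zhang (2022) can be improved under sub-Gaussian design. We suppose that the tested covariate has a sparse regression on the others with independent $N(0,1)$ error, that its coefficient is bounded, and that the nuisance index has variance proxy $K^2$. For $n^2\le p\le e^{\sqrt n}$, the minimax length of confidence intervals shrinks more slowly than every power of $n$, and we find the exact constant in its exponent. Testing a fixed value $\beta_0\neq0$ is easier, with rate $n^{-\beta_0^2/(2\beta_0^2+K^2)+o(1)}$. If the error is uniform instead of Gaussian, even that test has no polynomial rate. By comparison, the linear-model rate above is $n^{-1/2}$ under our sparsity condition.

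The proofs have three steps. First, a complex shift turns the hypothesis into an approximate moment condition on the tail of a one-dimensional regression curve. Then we show that analytic continuation extends this curve by a distance of about $2\log\log n$ beyond the observed range. Finally, we perturb a Gaussian design so that a change of the coefficient affects the curve only beyond that distance.

Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 constructs the least favorable examples. The proofs follow the conclusion.

## 2 Single parameter inference

### 2.1 Notations

Let $f(x)=e^x/(1+e^x)$, $d=p-1$ and $\ell=\log\log n$. The $N(0,s^2)$ density is $\phi_s$, and $\phi=\phi_1$. Total variation distance is denoted by TV. We write $a_n\sim b_n$ if $a_n/b_n\to1$. Positive constants $c,C$ may depend on quantities declared fixed, but never on $n$, $p$ or the parameters $a,\delta$ below. Throughout, $n\le p\le e^{\sqrt n}$.

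### 2.2 Model and hypothesis

We observe $n$ independent copies of $(y,z,W)\in\{0,1\}\times\mathbb R\times\mathbb R^d$, where
$$P(y=1\mid z,W)=f(\beta z+\theta^TW),\qquad z=\xi^TW+U,\tag{2.1}$$
and $U$ is independent of $W$. The second equation corresponds to (2.11) of Shi and Zhang (2022), but we impose it on the original covariates rather than on linearized ones. We study confidence intervals for $\beta$ and tests of $H_0:\beta=\beta_0$.

The linear predictor equals $\beta U+T$, where $T=(\theta+\beta\xi)^TW$ is the *nuisance index*. Fix $B,K>0$. Let $\mathcal F$ be the set of laws $F$ with $\int e^{st}dF(t)\le e^{K^2s^2/2}$ for all real $s$. If $T\sim F$, then
$$P(y=1\mid U=u)=G_F(\beta u),\qquad G_F(x)=\int f(x+t)\,dF(t).\tag{2.2}$$
We write $G_s$ when $F=N(0,s^2)$.

### 2.3 Moment condition

For an entire function $h$, put
$$\Delta h(x)=\frac{h(x+i\pi)-h(x-i\pi)}{2\pi i}.$$
This operator inverts convolution with $f$, a classical fact from the theory of convolution transforms (Hirschman and Widder 1955). Let $h_a$ be the $N(-a,50/a)$ density. Then
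$$\Delta h_a(x)=-\pi^{-1}e^{\pi^2a/100}\sin\{\pi a(x+a)/50\}\,h_a(x),\qquad|\Delta h_a|\le e^{a/10}h_a.\tag{2.3}$$
Define
$$M_a(\lambda,F)=\Big(\int h_a(x)G_F(\lambda x)\,dx,\ \int\Delta h_a(x)G_F(\lambda x)\,dx\Big),\tag{2.4}$$
where $\lambda$ stands for $\beta/\beta_0$. For large $a$, the first coordinate locates $\lambda$ roughly. The second nearly vanishes at $\lambda=1$, whatever $F\in\mathcal F$ is.

### 2.4 Confidence set and test statistic

Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N=\lfloor n/3\rfloor$. On $\mathcal D_1$, compute the Lasso estimator $\hat\xi$ with penalty a large multiple of $\sqrt{\log p/n}$. Put $\hat U_i=z_i-\hat\xi^TW_i$.

Fix $\epsilon\in(0,1/2)$. Let $u_n=(1-\epsilon)\sqrt{2\log n}$ if $U\sim N(0,1)$, and $u_n=1/2$ if $U$ is uniform on $[-1,1]$. Divide $[-u_n,u_n]$ into intervals $I$ with lengths between $n^{-\epsilon/5}$ and $2n^{-\epsilon/5}$, and set
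$$\hat G(u)=\frac{\sum_{i\in\mathcal D_2}y_i1\{\hat U_i\in I\}}{N\,P(U\in I)},\qquad u\in I.$$
Our confidence interval is the convex hull of
$$\mathcal C=\Big\{b\in[-B,B]:\ \inf_{F\in\mathcal F}\sup_{|u|\le u_n}|\hat G(u)-G_F(bu)|<n^{-\epsilon/6}\Big\}.\tag{2.5}$$
Its endpoints are semicontinuous functions of the finitely many values of $\hat G$, hence measurable.

For polynomial rates we also need to estimate $E[yk(U)]$ for a smooth function $k$, given a variance bound $V$. On $\mathcal D_2$, let $\hat\mu$ be the coordinatewise median of means of $W_iy_ik'(\hat U_i)$ over $\lceil16\log p\rceil$ blocks (Nemirovsky and Yudin 1983). Let $\hat w$ minimize $\|w\|_2$ subject to
$$\Big\|N^{-1}\sum_{i\in\mathcal D_3}w_iW_i-\hat\mu\Big\|_\infty\le C\sqrt{V\log p/n},$$
with $C$ large, and let $\hat w=0$ if this is infeasible. The statistic is
$$\hat\Psi(k)=N^{-1}\sum_{i\in\mathcal D_3}\{y_ik(\hat U_i)-\hat w_i\hat U_i\}.\tag{2.6}$$
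The correction follows the balancing ideas of Zhu and Bradic (2018) and Athey et al. (2018).

## 3 Theoretical results

### 3.1 Length property

**Assumption 3.1.** For fixed and known $B,K>0$ and $\kappa>1$, model (2.1) satisfies:

(i) $U\sim N(0,1)$;

(ii) $Ee^{v^TW}\le e^{\kappa\|v\|_2^2/2}$ for all $v$, and the eigenvalues of $\mathrm{Cov}(W)$ are at least $1/\kappa$;

(iii) $\|\xi\|_0\le\sqrt n/\log p$;

(iv) $|\beta|\le B$, and the law of $T$ belongs to $\mathcal F$.

No sparsity is imposed on $\theta$. Condition (iii) allows more nonzero entries than the order $o(\sqrt{n/\log^3p})$ of Shi and Zhang (2022). For Gaussian $W$, the condition on $T$ says that $\mathrm{Var}(T)\le K^2$.

Let $\mathcal P_n$ be the class of these models. Let $\mathcal P_n^\circ$ be the subclass in which $\xi=0$, $\mathrm{Cov}(W)=I_d$, and the density of $W$ lies everywhere between $1-1/\log n$ and $1+1/\log n$ times the $N(0,I_d)$ density.

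Fix $\alpha\in(0,1/2)$. Let $L_n$ be the infimum of the maximal expected length over $\mathcal P_n$, among intervals with coverage at least $1-\alpha$ throughout $\mathcal P_n$.

**Theorem 1.** *Under Assumption 3.1, if $n^2\le p\le e^{\sqrt n}$, then*
$$L_n=\exp\Big\{-\frac{2+o(1)}{K^2}(\log\log n)^2\Big\}.$$
*The upper bound holds for all $n\le p\le e^{\sqrt n}$. The lower bound remains true with $\mathcal P_n^\circ$ in place of $\mathcal P_n$.*

In particular, $n^cL_n\to\infty$ for every $c>0$. Randomizing $z$ and knowing the covariance do not help. The proof shows that an interval which is valid on $\mathcal P_n^\circ$ must have this length at some model whose design is exactly $N(0,I_p)$.

### 3.2 Power property

Let $r_n(\beta_0)$ be the infimum of those $r$ for which some test has size at most $\alpha$ when $\beta=\beta_0$ and power at least $1-\alpha$ when $|\beta-\beta_0|\ge r$, uniformly over $\mathcal P_n$. We begin with small null values, using the convention $\log(1/0)=\infty$.

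**Theorem 2.** *Under Assumption 3.1, if $n^2\le p\le e^{\sqrt n}$ and $\beta_0=\beta_{0,n}\to0$, then*
$$\log\frac1{r_n(\beta_0)}\sim\min\Big\{\frac{\log n}2,\ \log\frac1{|\beta_0|}+\frac{(|\beta_0|\sqrt{2\log n}+2\log\log n)^2}{2K^2}\Big\}.$$
*Moreover, $r_n(0)\asymp n^{-1/2}$ for all $n\le p\le e^{\sqrt n}$.*

The two terms inside the square are the observed range of $\beta_0U$ and the distance gained by analytic continuation. Testing for no effect remains a root-$n$ problem. The rate of Theorem 1 arises at small nonzero values such as $\beta_0=1/\log n$.

**Theorem 3.** *Fix $0<|\beta_0|\le B$, put $\gamma=\beta_0^2/(2\beta_0^2+K^2)$, and let $p\le e^{\sqrt n}$.*

*(i) Under Assumption 3.1, if $p\ge n^{2-2\gamma}$, then $r_n(\beta_0)=n^{-\gamma}\exp\{O(\sqrt{\log n})\}$.*

*(ii) Under Assumption 3.1, if $p/n\to\infty$, then $\sqrt n\,r_n(\beta_0)\to\infty$.*

*(iii) If Assumption 3.1 holds with $U$ uniform on $[-1,1]$ instead of Gaussian, and $p\ge n^2$, then $r_n(\beta_0)=\exp\{-(2+o(1))(\log\log n)^2/K^2\}$.*

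Thus, for $p$ polynomial in $n$ and at least $n^{2-2\gamma}$, power at distance $\sqrt{\log p/n}$ cannot be extended to dense alternatives by any test that is valid under sub-Gaussian design.

## 4 Least favorable examples

We perturb a Gaussian design along one hidden direction, a device used by Diakonikolas et al. (2017) for computational lower bounds. Here $U$ may be standard Gaussian or uniform on $[-1,1]$.

Fix $\omega\in(0,1/2)$. For large $a$, define the even entire function
$$\chi(x)=\frac{\int_{-a}^a\exp\{-a\cosh\omega(x-t)\}\,dt}{\int_{\mathbb R}\exp\{-a\cosh\omega t\}\,dt}.$$
It approximates the indicator of $[-a,a]$. Because $\omega<1/2$, it also decays on the lines $\mathrm{Im}\,x=\pm\pi$, where $\Delta$ evaluates it. This restriction is the source of the constant in Theorem 1.

Let $\lambda=1-\delta$ and $\tau^2=K^2/(1+1/a)$. For a number $\sigma$ chosen below, put
$$A(x)=G_\sigma(\lambda x)-G_\tau(x),\qquad H=\chi A,\qquad\psi(t)=\frac{\Delta H(\tau t)}{\phi_\tau(\tau t)}.$$
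Given $0<|b|\le B$ and a unit vector $v\in\mathbb R^d$, define two models with $\xi=0$.

- Under $P_{0,v}$, $(\beta,\theta)=(b,\tau v)$, and $W$ has density $1+\psi(v^Tw)$ relative to $N(0,I_d)$.
- Under $P_{1,v}$, $(\beta,\theta)=(\lambda b,\sigma v)$, and $W\sim N(0,I_d)$.

**Proposition 1.** *There are constants $a_0,C_0\ge1$ with the following property. If $a\ge a_0$ and*
$$0<\delta\le\delta_a:=\exp\{-a^2/(2K^2)-C_0a\},$$
*then $\sigma\in[K/2,K]$ can be chosen so that $|\sigma-\tau|\le C\delta$, $\|\psi\|_\infty\le e^{-a}\delta/\delta_a$, and both models satisfy Assumption 3.1(ii)–(iv) with $\mathrm{Cov}(W)=I_d$.*

Let $\bar P_j$ be the law of $n$ observations from $P_{j,v}$, with one $v$ drawn uniformly from the sphere.

**Proposition 2.** *In the setting of Proposition 1, for each fixed integer $q\ge1$,*
$$\mathrm{TV}^2(\bar P_0,\bar P_1)\le Cn\Big\{\delta^2R_a+\delta^2e^{8a}\frac np+(\delta+\|\psi\|_\infty)^2\Big(\frac np\Big)^q\Big\},\tag{4.1}$$
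*where $R_a=E[e^{|bU|}\{1-\chi(bU)\}^2]$.*

The first term measures the information in $(y,z)$. The other two bound what the covariates $W$ add.

## 5 Conclusion

Under Assumption 3.1 and for $n^2\le p\le e^{\sqrt n}$, a single logistic coefficient can be inferred consistently without sparsity of $\theta$, but not at a uniform polynomial rate. A vanishing departure from Gaussian design is enough to cause this.

The bounds of Section 4 use an unknown design law whose coordinates are uncorrelated but dependent. They do not apply when the design is known to be Gaussian. The upper bounds use $K$ and the law of $U$. Outside the stated ranges of $p$, we have not determined the exact rates.

## Supplementary information

### A Proof of Theorem 1

We use the standard Lasso bounds: if $\|\xi\|_0\le s$ and $s\log p=o(n)$, then under Assumption 3.1(ii), with probability tending to one uniformly,
$$\|\hat\xi-\xi\|_2\le C\sqrt{s\log p/n},\qquad\|\hat\xi-\xi\|_1\le Cs\sqrt{\log p/n}.$$
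See Bickel et al. (2009, Theorem 7.2), with the restricted eigenvalue condition supplied by Rudelson and Zhou (2013). The noise enters that proof only through a bound on $\|\sum_iW_iU_i\|_\infty$, which holds for both laws of $U$.

For all upper bounds we condition on $\mathcal D_1$ and on this event. Then $\hat U=U+D$, where $D=(\xi-\hat\xi)^TW$, and
$$P(|D|>t)\le2e^{-c\sqrt nt^2},\qquad ED^2\le Cn^{-1/2},\qquad\|\hat\xi-\xi\|_1\le C/\sqrt{\log p}.\tag{A.1}$$

**Lemma 1.** *Let $h$ be entire and real on $\mathbb R$, with $e^{|x|}|h(x+iy)|$ bounded on $|y|\le\pi$. Then $\Delta h$ is real on $\mathbb R$, and*
$$\int\Delta h=0,\qquad\int x^2\Delta h=-2\int xh,\qquad\int\Delta h(x)f(x+t)\,dx=-h(-t).$$

*Proof.* Reflection shows that $\Delta h$ is real. Shifting contours gives $\int g\,\Delta h=-\int h\,\Delta g$ for $g(x)=1$, $x^2$ and $e^{isx}$. This proves the first two identities and gives
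$$\int e^{isx}\Delta h=-i\pi^{-1}\sinh(\pi s)\int e^{isx}h.$$
The density $f'$ has characteristic function $\pi s/\sinh(\pi s)$, so $\Delta h*f'=h'$. Integrating from $-\infty$ gives $\Delta h*f=h$. Now use $f(x+t)=1-f(-t-x)$. ∎

**Lemma 2.** *Fix $\Lambda\ge1$. For all large $a$, all $|\lambda|\le\Lambda$ and all $F,F'\in\mathcal F$,*
$$|\lambda-1|\le e^{Ca}\big\{\|M_a(\lambda,F')-M_a(1,F)\|_\infty+e^{-a^2/(2K^2)}\big\}.$$

*Proof.* Write $M_a=(M_{a,1},M_{a,2})$. Since $e^{-|t|}\le f(x+t)/f(x)\le e^{|t|}$, we have $M_{a,1}(\lambda,F)\asymp f(-\lambda a)$ uniformly. If $|\lambda-1|>1/4$, the first coordinates therefore differ by at least $ce^{-a}$, which suffices.

Let $|\lambda-1|\le1/4$. By Lemma 1, $M_{a,2}(1,F)=-Eh_a(-T)$ for $T\sim F$. Applying $-a(t-a)^2/100\le s(t-a)+25s^2/a$ with $s=a/K^2$ gives
$$|M_{a,2}(1,F)|\le e^{-a^2/(2K^2)+Ca}\quad\text{for every }F\in\mathcal F.\tag{A.2}$$

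Next write $G_{F'}(x)=m_1e^x+R(x)$, where $m_1=\int e^tdF'\ge1$. Since $|f'(x)-e^x|\le2e^{2x}$, we have $|R'(x)|\le Ce^{2x}$, and so
$$|R(\lambda x)-R(x)|\le C|\lambda-1||x|(e^{3x/2}+e^{5x/2}).$$
A contour shift gives $\int e^{\lambda x}\Delta h_a=-\pi^{-1}\sin(\pi\lambda)\int e^{\lambda x}h_a$, and the last integral is at least $e^{-\lambda a}$. With (2.3), it follows that
$$|M_{a,2}(\lambda,F')-M_{a,2}(1,F')|\ge|\lambda-1|\,(ce^{-5a/4}-Cae^{-7a/5})\ge|\lambda-1|e^{-2a}.$$
Combine this with (A.2) for $F$ and $F'$. ∎

The next lemma is a form of the two-constants theorem. See Trefethen (2020) for the loss of accuracy in continuation along a strip.

**Lemma 3.** *Fix $\omega\in(0,1]$. Let $g$ be analytic with $|g|\le1$ on $|\mathrm{Im}\,x|<\pi/(2\omega)$. If $|g|\le\eta<1$ on $[-r_0,r_0]$, where $0<r_0\le1/2$, then for real $x$,*
$$\log|g(x)|\le-c\,e^{-\omega|x|}\,\frac{\log(1/\eta)}{\log(1/r_0)}.$$

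*Proof.* The map $\zeta=\tanh(\omega x/2)$ sends the strip onto the unit disk. It sends the interval onto $[-r,r]$, with $cr_0\le r\le1/4$. The function
$$\Gamma(\zeta)=\frac1{2r}\int_{-r}^r\log\Big|\frac{1-t\zeta}{\zeta-t}\Big|\,dt$$
is harmonic in the disk off $[-r,r]$, vanishes on the circle, and is at most $\log(2e/r)$. The maximum principle gives $\log|g|\le-\Gamma\log(1/\eta)/\log(2e/r)$.

For real $\zeta$, the inequality $\log(1/s)\ge(1-s^2)/2$ bounds the integrand below by
$$\frac{(1-t^2)(1-\zeta^2)}{2(1-t\zeta)^2}\ge c(1-\zeta^2)\ge ce^{-\omega|x|}.\qquad∎$$

**Lemma 4.** *For either law of $U$, $P(\beta\in\mathcal C)\to1$ uniformly over the model.*

*Proof.* Put $h=n^{-\epsilon/5}$, and let $p_U$ be the density of $U$. Then
$$E[y1\{\hat U\in I\}]=E\int_If(\beta(u-D)+T)\,p_U(u-D)\,du.$$
By (A.1), $|D|\le n^{-1/5}$ except with probability at most $2e^{-cn^{1/10}}$. On this event, $p_U(u-D)/p_U(u)=1+O(u_nn^{-1/5})$ for $|u|\le u_n$. Also $P(U\in I)\ge chn^{\epsilon-1}$, and $f$ is Lipschitz. Hence
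$$E\hat G(u)=G_F(\beta u)+O(h),\qquad\mathrm{Var}\,\hat G(u)\le\frac C{nP(U\in I)}\le Ch^4.$$
Apply Chebyshev's inequality on each of the $O(u_n/h)$ intervals. The maximal error is $O(h)=o(n^{-\epsilon/6})$, except with probability $O(u_nh)\to0$. ∎

**Lemma 5.** *Let $0\le x_n=o(\sqrt{\log n})$ and $a=(1-\epsilon)(x_n+2\ell)$. For large $n$, any $b,b'\in\mathcal C$ with $|b'|\le|b|$, $|b|\ge e^{-\ell^3}$ and $|b|u_n\ge x_n$ satisfy*
$$|b'/b-1|\le e^{-a^2/(2K^2)+Ca}.$$

*Proof.* Put $\lambda=b'/b$. By (2.5), there are $F,F'\in\mathcal F$ such that $g(x)=G_F(x)-G_{F'}(\lambda x)$ satisfies $|g|\le2n^{-\epsilon/6}$ on $I_0=[-|b|u_n,|b|u_n]$. Let $a'=(1-\epsilon/2)(x_n+2\ell)$. We claim that
$$|g|\le e^{-a^2/K^2}\quad\text{on }[-a',a'].\tag{A.3}$$

If $x_n\ge4\ell/\epsilon$, then $[-a',a']\subset I_0$. In this case (A.3) follows from $a^2=o(\log n)$.

Otherwise $a=O(\ell)$. Choose $\omega\in(1/2,1/(2-\epsilon))$. The function $f$, and hence $g$, is analytic and bounded by a constant on $|\mathrm{Im}\,x|<\pi/(2\omega)$. Each $x\in[-a',a']$ lies within $(2-\epsilon)\ell+1$ of the center of a subinterval of $I_0$ with radius $\min(|b|,1)/2$. Lemma 3 gives
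$$|g(x)|\le C\exp\{-c(\log n)^{1-\omega(2-\epsilon)}/\ell^3\},$$
which implies (A.3).

Since $a'-a\ge\epsilon a/2$, the mass of $h_a$ outside $[-a',a']$ is at most $2e^{-\epsilon^2a^3/400}$. Moreover, $|g|\le1$ on $\mathbb R$. So (2.3) and (A.3) give $\|M_a(\lambda,F')-M_a(1,F)\|_\infty\le e^{-a^2/(2K^2)}$, and Lemma 2 applies. ∎

**Proof of Proposition 1.** The denominator of $\chi$ is at least $e^{-2a}$. For $|y|\le\pi$, we have $\mathrm{Re}\cosh\omega(x+iy)\ge\cos(\pi\omega)\cosh\omega x$. Hence, for large $a$, real $x$ and $|y|\le\pi$,
$$|\chi(x+iy)|\le\exp\{3a-ca(|x|-a)_+^2\},\tag{A.4}$$
$$0\le1-\chi(x)\le\exp\{2a-\tfrac a2\cosh(\omega(a-|x|)_+)\}.\tag{A.5}$$
In particular, on the real line $0\le\chi\le1$ and $\chi\to1$ pointwise as $a\to\infty$.

For $s\in[K/2,K]$, the function $G_s=f*\phi_s$ is entire, and $\partial_sG_s=sG_s''$. Since $|f'(x)|,|f''(x)|\le e^{-|x|}$ and $|\phi_s(x+iy)|=e^{y^2/(2s^2)}\phi_s(x)$,
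$$|G_s'(x+iy)|+|G_s''(x+iy)|\le Ce^{-|x|},\qquad|y|\le\pi.\tag{A.6}$$

*Step 1: choose $\sigma$.* For $\lambda\in[1/2,1]$, let
$$J(s,\lambda)=\int x\chi(x)\{G_s(\lambda x)-G_\tau(x)\}\,dx.$$
Then $J(\tau,1)=0$ and $|\partial_\lambda J|\le C$. By (A.6), as $a\to\infty$, $\partial_sJ$ converges uniformly to $s\int xG_s''(\lambda x)dx=-s/\lambda^2$. Thus $\partial_sJ\le-K/4$ for large $a$.

Since $K-\tau\asymp1/a$ and $\delta\le e^{-a}$, there is $\sigma\in[K/2,K]$ with $|\sigma-\tau|\le C\delta$ and $J(\sigma,\lambda)=0$. That is, $\int xH=0$. By (A.6),
$$|A(x+iy)|\le C\delta,\qquad|y|\le\pi.\tag{A.7}$$

*Step 2: bound the perturbation.* By (A.4) and (A.7),
$$\|\psi\|_\infty\le C\delta\sup_{s\ge0}\exp\Big\{3a+\frac{(a+s)^2}{2\tau^2}-cas^2\Big\}\le\delta e^{a^2/(2K^2)+Ca}.$$
This is the stated bound once $C_0\ge C+1$. The same two inequalities give, for each fixed $j$,
$$\int(1+|t|)^j|\psi(t)|\phi(t)\,dt\le C\delta e^{4a}.\tag{A.8}$$

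*Step 3: check the model.* The function $H$ is odd, so $\psi$ is even. By Lemma 1 and Step 1, $(1+\psi)\phi$ is a density with mean zero and variance one. As $|\psi|\le1/a$, its moment generating function satisfies
$$1+\int(\cosh st-1)(1+\psi)\phi\,dt\le1+(1+1/a)(e^{s^2/2}-1)\le e^{(1+1/a)s^2/2}.$$
The component of $W$ orthogonal to $v$ is standard Gaussian and independent of $v^TW$. So $P_{0,v}$ has the required properties when $1+1/a\le\kappa$. So does $P_{1,v}$, because $\sigma\le K$. ∎

The following lemma reduces the information in a mixture to the score of one observation. Telescoping over the number of observations is in the spirit of Montanari (2008).

**Lemma 6.** *Let $O_1,O_2,\dots$ be i.i.d. given a random element $v$. Let $S_i=S(O_i,v)$ be square integrable with $E(S_i\mid v)=0$. Put*
$$I_m=E\Big[E\Big(\sum_{i\le m}S_i\,\Big|\,O_1,\dots,O_m\Big)^2\Big],\qquad J_m=E\big[E(S_1\mid O_1,\dots,O_m)^2\big].$$
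*Then $I_n\le4nJ_{2n}$.*

*Proof.* Let $m\ge2$ and $s_i=E(S_i\mid O_1,\dots,O_m)$. Define $s_1'$ like $s_1$ but without $O_2$, and $s_2'$ like $s_2$ but without $O_1$.

Since $s_2'$ does not involve $O_1$, we have $Es_1s_2'=ES_1s_2'=0$. Likewise $Es_1's_2=0$. Given $v,O_3,\dots,O_m$, the variables $s_1'$ and $s_2'$ are i.i.d., so $Es_1's_2'\ge0$. Therefore
$$Es_1s_2\le E(s_1-s_1')(s_2-s_2')\le E(s_1-s_1')^2=J_m-J_{m-1}.$$
As $I_m=mJ_m+m(m-1)Es_1s_2$, we obtain
$$I_m/m\le mJ_m-(m-1)J_{m-1}.$$
Conditioning on $O_1,\dots,O_n$ shows that $I_m\ge I_n$ for $m\ge n$. Summing over $n<m\le2n$ gives $I_n/2\le2nJ_{2n}$. ∎

**Proof of Proposition 2.** Let $\nu$ be the product of counting measure on $\{0,1\}$, the law of $U$, and $N(0,I_d)$. Write $f_1=f$, $f_0=1-f$ and $t=v^Tw$. The two models have $\nu$-densities
$$g_0=f_y(bz+\tau t)\{1+\psi(t)\},\qquad g_1=f_y(\lambda bz+\sigma t).$$
Put $\dot g=g_1-g_0$ and $g_s=g_0+s\dot g$ for $0<s<1$. Then
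$$\tfrac s2e^{-|bz|-K|t|}\le g_s\le2.$$

*Step 1: reduce to one observation.* Apply Lemma 6 to observations from $g_s$, with the bounded score $S=\dot g/g_s$. Then $I_n(s)$ is the Fisher information for $s$ in the mixture of $n$ observations. By the Cauchy–Schwarz inequality,
$$\mathrm{TV}(\bar P_0,\bar P_1)\le\frac12\int_0^1\sqrt{I_n(s)}\,ds\le\int_0^1\sqrt{nJ_{2n}(s)}\,ds.\tag{A.9}$$
Let $\langle\cdot\rangle$ denote the posterior mean over $v$ given $2n-1$ observations, and let $Q(w)=\langle(v^Tw)^2\rangle$. Bayes' formula and Jensen's inequality give
$$J_{2n}(s)=E\int\frac{\langle\dot g\rangle^2}{\langle g_s\rangle}\,d\nu\le\frac2s\,E\int e^{|bz|+K\sqrt Q}\langle\dot g\rangle^2\,d\nu.\tag{A.10}$$

*Step 2: bound the posterior overlap.* Given $v$, the $2n-1$ observations have density at most $16^n$ relative to the probability measure $(\nu/2)^{\otimes(2n-1)}$. Hence any possibly randomized unit vector $\hat v$ computed from them satisfies, by concentration on the sphere,
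$$P(|v^T\hat v|>x)\le2\cdot16^ne^{-dx^2/2}.$$
So $E|v^T\hat v|^{2j}\le C(n/p)^j$ for each fixed $j$.

Let $\rho$ be the inner product of two independent posterior draws. Taking $\hat v$ to be a posterior draw bounds the even moments of $\rho$. Taking $\hat v$ parallel to $\langle v\rangle$ bounds the expectation of $\langle\rho\rangle=\|\langle v\rangle\|_2^2\le\langle(v^T\hat v)^2\rangle$. Since $|\rho|\le1$,
$$E\langle\rho^j\rangle\le Cn/p\quad(j\ge1),\qquad E\langle\rho^j\rangle\le C(n/p)^q\quad(j\ge2q).\tag{A.11}$$

*Step 3: the region $Q\le2$.* Interpolate linearly between $bz+\tau t$ and $\lambda bz+\sigma t$. At any intermediate value $x$, we have $|t|\le C(|x|+|z|)$. Since $(1+|x|)f'(x)$ is bounded,
$$|\dot g|\le C\delta(1+|z|)+|\psi(t)|\le C\eta(1+|z|),\qquad\eta=\delta+\|\psi\|_\infty.\tag{A.12}$$

Let $c_j(y,z)$ be the coefficients of $\dot g$ in the orthonormal Hermite basis in $t$. The Gaussian integral of $\langle\dot g\rangle^2$ over $w$ equals $\sum_jc_j^2\langle\rho^j\rangle$.

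Under $P_{0,v}$, the index $T$ has density $\phi_\tau+\Delta H$. By Lemma 1, its curve (2.2) is $G_\tau+H$. Therefore
$$|c_0|=|(1-\chi)A|(bz)\le C\delta\{1-\chi(bz)\}.$$
By (A.8) and (A.12), $|c_j|\le C\delta e^{4a}(1+|z|)$ for $1\le j<2q$, and $\sum_jc_j^2\le C\eta^2(1+|z|)^2$. By (A.11), this region contributes to the last expectation in (A.10) at most $C$ times the expression in braces in (4.1).

*Step 4: the region $Q>2$.* The matrix $\langle vv^T\rangle$ has trace one and squared Frobenius norm $\langle\rho^2\rangle$. For $w\sim N(0,I_d)$, Jensen's inequality gives $E_we^{Q/4}\le\sqrt2$. The moment inequality for Gaussian quadratic forms gives $E_w(Q-1)^{4q}\le C\langle\rho^2\rangle^{2q}$. By the Cauchy–Schwarz and Markov inequalities,
$$E_w[e^{K\sqrt Q}1\{Q>2\}]\le C\langle\rho^2\rangle^q\le C\langle\rho^{2q}\rangle.$$
By (A.11) and (A.12), this region contributes at most $C\eta^2(n/p)^q$. Since $s^{-1/2}$ is integrable, (A.9) yields (4.1). ∎

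**Proof of Theorem 1.** *Upper bound.* By Lemma 4, the convex hull of $\mathcal C$ has coverage at least $1-\alpha$ for large $n$. By Lemma 5 with $x_n=0$, its length is always at most
$$2e^{-\ell^3}+B\exp\{-2(1-\epsilon)^2\ell^2/K^2+C\ell\}.$$
Here $\epsilon$ is arbitrary.

*Lower bound.* Fix $\epsilon>0$ and $\omega<1/2$ with $2\omega(1+\epsilon)>1$. For any nonzero sequence $b\to0$, take
$$a=(1+\epsilon)(|b|\sqrt{2\log n}+2\ell),\qquad\delta=\delta_a.\tag{A.13}$$
Then $\|\psi\|_\infty\le e^{-a}\le1/\log n$, so the models of Section 4 belong to $\mathcal P_n^\circ$.

If $|u|\le(1+\epsilon)\sqrt{2\log n}$, then $a-|bu|\ge2(1+\epsilon)\ell$, and (A.5) gives
$$e^{|bu|}\{1-\chi(bu)\}^2\le\exp\{5a-\tfrac a2(\log n)^{2\omega(1+\epsilon)}\}=o(1/n).$$
Larger values of $|u|$ contribute $o(1/n)$ to $R_a$ by the Gaussian tail bound. Thus $nR_a\to0$. Since $p\ge n^2$, (4.1) with $q=1$ gives $\mathrm{TV}(\bar P_0,\bar P_1)\to0$.

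Under $\bar P_1$, a valid interval therefore contains both $b$ and $\lambda b$ with probability at least $1-2\alpha-o(1)$. Its expected length is at least $c|b|\delta_a$. For $b=1/\log n$, this equals
$$\exp\{-(2(1+\epsilon)^2+o(1))\ell^2/K^2\}.$$
Let $\epsilon\downarrow0$. ∎

### B Proof of Theorem 2

**Lemma 7.** *Let $k\in C^2(\mathbb R)$ and $V\ge1$. Suppose that $\|k^{(j)}\|_\infty\le n$ and $\sup_{|x|\le1}E[k^{(j)}(U+x)^2]\le V$ for $j=0,1,2$. Then, uniformly over $\mathcal P_n$,*
$$\hat\Psi(k)=E[yk(U)]+O_P(\sqrt{V/n}).$$

*Proof.* Let $\Omega(t,x)=E[f(\beta U+t)k(U+x)]$. Its derivatives in $x$ of order at most two are bounded by $\sqrt V$ for $|x|\le1$, and by $n$ everywhere. By (A.1), $P(|D|>1)\le2e^{-c\sqrt n}$.

Put $\mu=E[Wyk'(\hat U)]=E[W\partial_x\Omega(T,D)]$. Expanding $\Omega(T,0)$ about $x=D$ gives
$$E[yk(U)]=E[yk(\hat U)]-(\xi-\hat\xi)^T\mu+O(\sqrt{V/n}).\tag{B.1}$$

Conditioning on $W$ shows that $yk(\hat U)$ and each coordinate of $Wyk'(\hat U)$ have second moment at most $CV$. So the first average in (2.6) is $E[yk(\hat U)]+O_P(\sqrt{V/n})$.

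In each coordinate, a block mean on $\mathcal D_2$ is within $C\sqrt{V\log p/n}$ of its expectation with probability at least $3/4$. Hoeffding's inequality and a union bound give $\|\hat\mu-\mu\|_\infty\le C\sqrt{V\log p/n}$ with probability at least $1-1/p$.

The weights $w_i=\partial_x\Omega(T_i,D_i)1\{|D_i|\le1\}$ are bounded by $\sqrt V$ and satisfy $\|Ew_iW_i-\mu\|_\infty=o(1/n)$. Sub-Gaussian concentration makes them feasible with probability tending to one. On that event, $\|\hat w\|_2^2\le NV$.

The vector $\hat w$ is independent of $(U_i)_{i\in\mathcal D_3}$, so $N^{-1}\sum\hat w_iU_i=O_P(\sqrt{V/n})$. By Hölder's inequality and (A.1),
$$N^{-1}\sum\hat w_iD_i=(\xi-\hat\xi)^T\mu+O_P(\sqrt{V/n}).$$
Combine these statements with (B.1). ∎

**Proof of Theorem 2.** *Lower bound.* Take $\theta=\xi=0$ and $W\sim N(0,I_d)$. The Kullback–Leibler divergence between the samples with coefficients $\beta$ and $\beta_0$ is at most $n(\beta-\beta_0)^2/8$. Hence $r_n(\beta_0)\ge cn^{-1/2}$.

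For $\beta_0\ne0$, take $b=\beta_0$ in (A.13). The total variation distance tends to zero, so no test has both errors at most $\alpha$. Thus $r_n(\beta_0)\ge|\beta_0|\delta_a$. As $\epsilon$ is arbitrary, $\log(1/r_n)$ is at most $1+o(1)$ times the stated minimum.

*Upper bound.* If $|\beta_0|\ge e^{-\ell^3}$, reject when $\beta_0\notin\mathcal C$. By Lemma 4, the size tends to zero and $\beta\in\mathcal C$ with probability tending to one. If $\beta$ and $\beta_0$ both belong to $\mathcal C$, apply Lemma 5 with $x_n=|\beta_0|u_n$, taking for $b$ the one of larger modulus. This gives
$$|\beta-\beta_0|\le2|\beta_0|e^{-a^2/(2K^2)+Ca},\qquad a\ge(1-\epsilon)^2(|\beta_0|\sqrt{2\log n}+2\ell).$$
So the power tends to one at all larger distances. Since $\epsilon$ is arbitrary, the required bound follows.

If $|\beta_0|<e^{-\ell^3}$, use $\hat\Psi(\tanh)$ with $V=1$. The function $\beta\mapsto E[G_F(\beta U)\tanh U]$ vanishes at zero. Its derivative lies in $[c,C]$ for $|\beta|\le B$, because $e^{-K}f'\le G_F'\le1/4$. By Lemma 7, rejecting for large $|\hat\Psi(\tanh)|$ gives
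$$r_n(\beta_0)\le C(|\beta_0|+n^{-1/2}).$$
This suffices, since the squared term in the theorem is now $O(\ell^2)=o(\log(1/|\beta_0|))$. The arguments for $\beta_0=0$ did not use $p\ge n^2$. ∎

### C Proof of Theorem 3

For all lower bounds, take $b=\beta_0$ in Section 4. Then $r_n(\beta_0)\ge|\beta_0|\delta$ whenever $\mathrm{TV}(\bar P_0,\bar P_1)<1-2\alpha$.

**(i)** Let $a=K\sqrt{2\gamma\log n}$, so that
$$e^{-a^2/(2K^2)}=n^{-\gamma},\qquad e^{a^2/(2\beta_0^2)}=n^{1-2\gamma}.$$

*Upper bound.* For $g\in\{h_a,\Delta h_a\}$, let $k_g(u)=|\beta_0|g(\beta_0u)/\phi(u)$. The two expectations $E[yk_g(U)]$ form the vector $M_a(\beta/\beta_0,F)$.

Put $u_0=-a/\beta_0$. Differentiating the Gaussian density and (2.3) gives
$$|k_g^{(j)}(u_0+s)|\le\exp\{u_0^2/2+Ca-cas^2\},\qquad j\le2.$$
For $|x|\le1$, we also have $\phi(u_0+s-x)\le\exp\{-u_0^2/2+|u_0|(|s|+1)\}$. So Lemma 7 applies with $V=n^{1-2\gamma}e^{Ca}$.

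Let $\hat M$ be the pair of statistics $\hat\Psi(k_g)$, and put $t_n=e^a\sqrt{V/n}$. Reject when
$$\inf_{F'\in\mathcal F}\|\hat M-M_a(1,F')\|_\infty>t_n.$$
With probability tending to one uniformly, $\|\hat M-M_a(\beta/\beta_0,F)\|_\infty\le t_n$. On this event a true null is accepted. On the same event, acceptance and Lemma 2 imply
$$|\beta/\beta_0-1|\le e^{Ca}(2t_n+n^{-\gamma}).$$
Hence $r_n(\beta_0)\le n^{-\gamma}e^{Ca}$.

*Lower bound.* Take $\omega=1/4$. For $x=a-s\in[0,a]$, (A.5) gives
$$e^x\{1-\chi(x)\}^2e^{-x^2/(2\beta_0^2)}\le\exp\Big\{5a-cas^2+\frac{as}{\beta_0^2}-\frac{a^2}{2\beta_0^2}\Big\}\le n^{2\gamma-1}e^{Ca}.$$
With the Gaussian tail bound for $|\beta_0U|>a$, this shows that $R_a\le n^{2\gamma-1}e^{Ca}$.

Take $\delta=n^{-\gamma}e^{-C_1a}$ with $C_1\ge C_0$ large, and $q>1/(1-2\gamma)$. Since $n/p\le n^{2\gamma-1}$, each of the three contributions to (4.1) tends to zero.

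**(ii)** Fix $m>0$ and $a\ge a_0$. Take $\omega=1/4$, $q=1$ and $\delta=m/\sqrt n$. Then $\|\psi\|_\infty=O(n^{-1/2})$. As $n/p\to0$, (4.1) gives
$$\limsup_{n\to\infty}\mathrm{TV}^2(\bar P_0,\bar P_1)\le Cm^2R_a.$$
By dominated convergence, $R_a\to0$ as $a\to\infty$. Choosing $a$ large gives $\liminf\sqrt n\,r_n(\beta_0)\ge m|\beta_0|$ for every $m$.

**(iii)** Lemmas 4 and 5 hold for uniform $U$. So the test that rejects when $\beta_0\notin\mathcal C$ attains the upper bound computed in the proof of Theorem 1.

For the lower bound, take $\omega<1/2$ with $2\omega(1+\epsilon)>1$, $a=B+2(1+\epsilon)\ell$, $\delta=\delta_a$ and $q=1$. Now $a-|\beta_0U|\ge2(1+\epsilon)\ell$ always, so (A.5) gives $nR_a\to0$. By (4.1), the total variation distance tends to zero. Let $\epsilon\downarrow0$. ∎
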